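# Complexity dichotomies for inverse absolute and vertex 1-center location problems on minor-closed classes of networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse absolute (or vertex) 1-center location problem asks for a cheapest change of the edge lengths of a network, within given bounds and at linear costs, after which a prescribed vertex is an absolute (or a vertex) 1-center. For unit vertex weights we determine the complexity of both problems on every minor-closed class of undirected graphs. The absolute problem is NP-hard if the class contains all suns, all cycles with one chord, all triangle chains or all graphs $K_{2,k}$. The vertex problem is NP-hard if the class contains all cycles with one pendant edge, all triangle chains or all graphs $K_{2,k}$. On every other minor-closed class the respective problem is solvable in polynomial time, with an exponent depending on the class. In particular, both problems are NP-hard on trees with one additional edge.

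**Keywords:** network center location, inverse optimization, graph minors, computational complexity

## 1 Introduction

A 1-center of a network is a location whose largest distance to the customers is as small as possible. It is called a *vertex* 1-center if only vertices compete, and an *absolute* 1-center if all points on the edges compete. Both can be computed in polynomial time on every network (Kariv and Hakimi [11]). On unweighted trees they are found from the midpoint of a longest path (Handler [9]).

In the inverse problem the facility has already been built, and the edge lengths are to be changed at minimum cost so that its location becomes optimal. See Heuberger [10] for inverse optimization in general. Cai, Yang and Zhang [5] showed that the inverse center problem is NP-hard on directed networks. This raised the question of which networks admit an efficient solution.

The known answers concern individual classes. Yang and Zhang [14] solved the vertex problem on trees. Alizadeh and Burkard [1] solved both versions on unweighted trees by reducing and balancing tree heights. Their methods take $O(n^2)$ time if no edge may shrink to length zero, and at most a further factor $n$ otherwise. Faster methods are known for uniform costs [2] and for pure augmentation [3]. Nguyen [12] solved the absolute problem on cycles in $O(n^2\log n)$ time. On the negative side, Nguyen and Chassein [13] proved NP-hardness on cactus graphs. Gassner [8] obtained a similar contrast between trees and series-parallel graphs for the inverse 1-maxian problem.

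This article answers the question for all minor-closed classes, in the model of [1] with unit vertex weights. Besides $K_{2,k}$, the answer involves the following graphs, where $k\ge3$.

- The *sun* $S_k$ is a $k$-cycle with a pendant edge at every vertex.
- The *pan* $\Pi_k$ is a $k$-cycle with one pendant edge.
- The *chorded cycle* $\Theta_k$ is a $2k$-cycle with a chord between two opposite vertices.
- The *triangle chain* $\Delta_k$ is a path with $k$ edges, each completed to a triangle by a new vertex.

On a minor-closed class, each problem is NP-hard if the class contains one of the following families entirely, and is polynomially solvable otherwise.

| Problem | Obstructing families |
|---|---|
| absolute (Theorem 5.7) | $S_k$, $\Theta_k$, $\Delta_k$, $K_{2,k}$ |
| vertex (Theorem 6.5) | $\Pi_k$, $\Delta_k$, $K_{2,k}$ |

Thus the tractability of trees does not survive the addition of one edge, although some tractable classes have arbitrarily many cycles. The vertex problem is polynomial on cycles, but NP-hard on cycles with one pendant edge, where the absolute problem is still polynomial. Since $\Pi_k$ is a minor of $S_k$ and of $\Theta_k$, the absolute problem is tractable on strictly more minor-closed classes than the vertex problem, unless P = NP. This holds although it has infinitely many constraints.

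The hardness for triangle chains is a variant of the cactus result [13]. To our knowledge the other five hardness results are new, as are the algorithms beyond trees and beyond the absolute problem on cycles.

Section 2 states the problems and an optimality criterion. Section 3 describes the tractable networks. Section 4 extends tree height reduction to them and leads to linear programs. Sections 5 and 6 treat the absolute and the vertex problem.

## 2 Problem statement and main solution ideas

### 2.1 Problem statement

Let $G$ be a connected simple graph with at least two vertices, and let $s\in V(G)$. Every edge $e$ has an initial length $\ell_0(e)>0$, bounds $0\le \ell_{low}(e)\le\ell_0(e)\le\ell_{upp}(e)$, and cost coefficients $c^+(e),c^-(e)\ge0$. All data are rational. New lengths $\ell$ must respect the bounds, and they cost
$$\sum_{e\in E(G)} \Big(c^+(e)\big(\ell(e)-\ell_0(e)\big)^+ + c^-(e)\big(\ell_0(e)-\ell(e)\big)^+\Big),$$
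where $x^+=\max(x,0)$.

Let $d$ be the distance with respect to $\ell$, and let $\operatorname{ecc}(p)=\max_{v\in V(G)}d(p,v)$. The *inverse absolute (or vertex) 1-center location problem* asks for cheapest lengths such that $\operatorname{ecc}(s)\le\operatorname{ecc}(p)$ for all points (or all vertices) $p$ of $G$, or for the answer that none exist.

A class of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. The problem *on a class* is its restriction to the connected members.

### 2.2 Main solution ideas based on an optimality criterion for blocks

A block of $G$ is either a bridge or a maximal 2-connected subgraph. In the second case we call it *cyclic*. Fix lengths $\ell$, a block $B$ and a number $R$. For $v\in V(B)$, let $G_v$ be the component of $G-E(B)$ containing $v$. Its *height* $h_v$ is the largest distance from $v$ to a vertex of $G_v$. Every point $p$ of $B$ satisfies
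$$\operatorname{ecc}(p)=\max_{v\in V(B)}\big(d(p,v)+h_v\big).$$
We call $v$ a *witness* of $p$ if $d(p,v)+h_v\ge R$.

**Lemma 2.1** *(block criterion)* *The vertex $s$ is a vertex 1-center if and only if there are a block $B$, a vertex $s'\in V(B)$ with $d(s,s')=0$ and a number $R$ such that*

(i) *$d(s',v)+h_v\le R$ for all $v\in V(B)$;*

(ii) *every vertex of $B$ has a witness other than itself.*

*It is an absolute 1-center if and only if they can be chosen such that, in addition,*

(iii) *every point of $B$ has a witness.*

**Proof.** Condition (i) gives $\operatorname{ecc}(s)\le R$. If $v\ne u$ is a witness of $u$, then every point of $G_u$ has distance at least $R$ from a vertex of $G_v$. Together with (iii) for the points of $B$, this proves sufficiency.

Conversely, let $s$ be a center and put $R=\operatorname{ecc}(s)$. If $R=0$, any block containing $s$ will do. Otherwise take a shortest path from $s$ to a farthest vertex $z$. Let $s'$ be its last vertex with $d(s,s')=0$, and let $B$ contain its next edge. Then (i) holds, and so does (iii) in the absolute case.

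Let $z\in G_v$. By the choice of $s'$ we have $d(s',v)>0$. So $v$ is a witness of every $u\in V(B)$ with $d(s',u)=0$, and differs from it. Every other $u$ has a witness because $\operatorname{ecc}(u)\ge R$. That witness is not $u$ itself, since $h_u<R$ by (i). ■

Let $Q$ be a path in $B$ from $b$ to $b'$ of length $D$ whose inner vertices have degree 2 in $G$. Identify its points with $[0,D]$. If $v$ is not an inner vertex of $Q$, the distance from $\tau\in[0,D]$ to $v$ is $\min\{\tau+d(b,v),\,D-\tau+d(b',v)\}$, as in [11]. Hence $v$ witnesses exactly those points of $Q$ that lie in
$$J_v=[\lambda_v,\rho_v]=\big[R-h_v-d(b,v),\ D+d(b',v)+h_v-R\big].\tag{1}$$

In a tree every block is an edge, and two witnesses suffice. A cyclic block may need arbitrarily many. We show that in the tractable classes they can be chosen according to polynomially many patterns, each leading to a linear program. In most of the obstructions, the choice of witnesses encodes an NP-hard problem.

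## 3 Networks without the obstructions

Fix $k\ge3$. Call $G$ *tame* if it has none of $S_k,\Theta_k,\Delta_k,K_{2,k}$ as a minor. Each of these families increases in the minor order. So if a minor-closed class contains none of them entirely, then all its members are tame for one suitable $k$.

A *branch vertex* is a vertex of degree at least 3 in $G$. The branch vertices cut a cyclic block into paths, called *threads*. A cyclic block with at most one branch vertex is a cycle and counts as one thread. A thread is *long* if it has at least $k$ edges.

**Lemma 3.1** *There is a number $f$, depending only on $k$, such that every connected tame graph $G$ has the following properties.*

(a) *No path has edges in $k$ cyclic blocks.*

(b) *Every cyclic block has at most $f$ branch vertices and at most $f$ threads.*

(c) *A cycle containing one long thread of a block contains all long threads of that block.*

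(d) *If $G$ is not a cycle and has no $\Pi_k$ minor, every block has at most $2kf$ vertices.*

**Proof.** (a) The path enters and leaves each such block at distinct vertices, which lie on a common cycle. Contracting $k$ such cycles to triangles, and the pieces of the path between them to vertices, gives $\Delta_k$.

(b) We first show that a cycle $C$ has fewer than $5k^2$ branch vertices. Each of them has a neighbor outside $C$ or is an end of a chord.

An outside vertex has fewer than $2k$ neighbors on $C$. Otherwise its edges to the first, the $k$-th and the $2k$-th neighbor give a $\Theta_k$ minor. So if $2k^2$ vertices of $C$ have outside neighbors, we can greedily select $k$ of them with distinct outside neighbors. This gives an $S_k$ minor.

Every chord spans an arc with fewer than $k$ edges, since $\Theta_k$ is excluded. If $3k^2$ vertices are ends of chords, we can greedily select $k$ chords with vertex-disjoint arcs. Replace these arcs by their chords. On the new cycle, $k$ vertices have distinct outside neighbors, which again gives $S_k$. This proves the bound $5k^2$.

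Next let $v$ be a vertex of a cyclic block $B$. Take a minimal tree in $B-v$ containing all neighbors of $v$ in $B$. It has fewer than $k$ leaves, since otherwise contracting its inner vertices gives $K_{2,k}$. So it is a union of fewer than $k$ paths between leaves. Each path forms a cycle with $v$, and the neighbors of $v$ in its interior are branch vertices. Hence $v$ has degree at most $k(5k^2+2)$ in $B$.

Any two branch vertices of $B$ lie on a common cycle, so they are linked by at most $5k^2$ threads. Together with the degree bound, this gives (b).

(c) Suppose a cycle $C$ contains the long thread $P$ but not the long thread $P'$. By 2-connectivity, $P'$ extends to a path that meets $C$ exactly in its two ends. These ends are not inner vertices of $P$. We obtain three internally disjoint paths with common ends, two of which have at least $k$ edges. They contract to $\Theta_k$.

(d) Suppose $C$ is a cycle with at least $2k$ edges. As $G\neq C$, it has an outside neighbor or a chord. In the first case $\Pi_k$ is a minor. In the second case, take the chord, the longer arc and the first edge of the shorter arc, which again gives $\Pi_k$. So every thread has fewer than $2k$ edges, and (b) applies. ■

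By (b), every block of a tame graph has at most $|E(G)|^f$ spanning trees. By (a), any two vertices are then joined by at most $|E(G)|^{fk}$ paths. Therefore a lower bound on a distance, or on a sum of two distances, can be written as polynomially many linear inequalities in $\ell$.

## 4 Height modification of rooted networks

In this section $G$ is tame, and initial lengths may be zero.

Let $X$ be a rooted connected union of blocks of $G$, for example a graph $G_v$. Let $F_X(H)$ be the least cost of giving $X$ height at most $H$, with value $+\infty$ if this is impossible. Let $\phi_e(x)$ be the cost of giving length $x$ to the edge $e$, with value $+\infty$ outside its bounds.

Gluing two rooted graphs at their roots gives
$$F=F'+F''.\tag{2}$$
Joining a new root to the old root by an edge $e$ gives
$$F(H)=\min_y\big(F'(y)+\phi_e(H-y)\big).\tag{3}$$

For a tree $T$, computing $F_T$ is the tree height reduction problem of [1]; see also [4]. By (2) and (3), $F_T$ is convex and piecewise linear with $O(|V(T)|)$ pieces, and it is computable in polynomial time. Considering a shortest path tree shows that $F_X=\min_TF_T$, taken over all spanning trees $T$ of $X$. This function need not be convex, and there may be exponentially many trees.

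**Proposition 4.1** *A list $\mathcal T(X)$ of spanning trees with $F_X=\min_{T\in\mathcal T(X)}F_T$ can be computed in polynomial time.*

**Proof.** A *representation* of $F_X$ is a partition of the real line into intervals, each labelled with a spanning tree $T$ such that $F_X=F_T$ on it. Its size is the number of intervals. Given a list of trees whose functions have minimum $F_X$, a smallest representation with labels from the list is found by computing the lower envelope and scanning it greedily.

Under (2), take the common refinement of two representations. The size is at most the sum of the two sizes.

Under (3), the size does not increase. Let $y(H)$ be the least minimizer. Suppose $H<H'$ and $y=y(H)>y'=y(H')$. Convexity gives
$$\phi_e(H-y')+\phi_e(H'-y)\le\phi_e(H-y)+\phi_e(H'-y').$$
So $y'$ is also a minimizer for $H$, a contradiction. Thus $y(H)$ is nondecreasing. The values $H$ for which $y(H)$ lies in a given interval with label $T$ therefore form an interval, and $T+e$ is a valid label on it. Where $F$ is infinite, any label is valid.

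Finally, suppose the root lies in a single block, and this block is cyclic. For each of its polynomially many spanning trees, use (2) and (3) to combine the representations of the graphs hanging at its vertices. Then take the lower envelope of the results. The size and the running time are polynomial in the input size and in the sizes of the representations used.

By Lemma 3.1(a), steps of this last kind are nested fewer than $k$ deep. So all sizes remain polynomial. Every number that occurs comes from a function $F_T$ or from an intersection of two such functions, and hence has polynomial length. ■

We must also prescribe heights exactly. Let $h_v^0$ be the initial height of $G_v$. For a variable $\eta_v$, consider the following *options*, each of which is a system of linear inequalities.

- For $T\in\mathcal T(G_v)$: $\eta_v\le h_v^0$, and $T$ has height at most $\eta_v$.
- For $z\in V(G_v)$: $\eta_v\ge h_v^0$ and $d(v,z)\ge\eta_v$.

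**Lemma 4.2** *For every value of $\eta_v$, the least cost of satisfying some option equals the least cost of achieving $h_v=\eta_v$.*

**Proof.** Suppose $h_v=\eta_v$. Then some option is satisfied at no greater cost: use Proposition 4.1 if $\eta_v\le h_v^0$, and a farthest vertex $z$ otherwise.

Conversely, suppose an option holds. Then $\eta_v$ lies between $h_v$ and $h_v^0$. Move the lengths in $G_v$ linearly towards their initial values. The cost does not increase, and by continuity the height equals $\eta_v$ at some moment. This moment can be computed in polynomial time, because there are only polynomially many paths. ■

A *scheme* for a block $B$ is a system of linear inequalities in $R$, the lengths in $B$ and the heights $h_v$. A family of schemes is *exact* if the witness conditions of Lemma 2.1 hold precisely when at least one scheme is satisfied. The witness conditions are (ii) for the vertex problem, and (ii) and (iii) for the absolute problem.

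**Algorithm 1** solves the inverse problem on a tame graph, given exact families of schemes.

1. Enumerate a block $B$, a vertex $s'\in V(B)$, and an $s$–$s'$ path (possibly trivial) whose edges have lower bound 0. Fix these edges at length 0, record the cost, and continue with the modified instance.
2. Enumerate a spanning tree $T_B$ of $B$, a scheme for $B$, and an option for every cut vertex $v$ of $G$ in $B$. Put $\eta_v=0$ for the other vertices of $B$.
3. Minimize the cost subject to the bounds, the options, the scheme with $\eta_v$ in place of $h_v$, and $d_{T_B}(s',v)+\eta_v\le R$ for all $v\in V(B)$.
4. Among all these linear programs, take a solution of least total cost and adjust it by Lemma 4.2. If none is feasible, report infeasibility.

Condition (i) holds exactly when the last inequalities of Step 3 hold for some $T_B$. Lemmas 2.1 and 4.2 therefore show that the algorithm is correct. A cyclic block contains at most $f$ cut vertices and a bridge at most two, so Step 2 has polynomially many outcomes per scheme. Hence we get

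**Proposition 4.3** *On tame graphs, either inverse problem is solvable in polynomial time whenever an exact family of schemes for each block can be listed in polynomial time.*

## 5 Inverse absolute 1-center location problem

### 5.1 The polynomial cases

Let $B$ be a block of a tame graph, with given lengths. If $B$ is a bridge, its two ends are called *key vertices*. If $B$ is cyclic, the key vertices are:

- its branch vertices, or one fixed vertex if there are none;
- all vertices of threads that are not long;
- for every long thread, both ends of an edge containing its midpoint.

The number of key vertices is bounded in terms of $k$. As the lengths vary, there are polynomially many possible key sets.

The key vertices cut $B$ into *segments*. A segment with inner vertices is part of a long thread. It starts at an end of that thread and has at most half its length, so it is a shortest path.

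A *chain* for a segment $Q$ of length $D$ is a sequence $v_0,\dots,v_m$ of vertices of $B$, none an inner vertex of $Q$, such that in the notation (1)
$$\lambda_{v_0}\le0,\qquad \lambda_{v_{i+1}}\le\rho_{v_i}\quad(0\le i<m),\qquad \rho_{v_m}\ge D.\tag{4}$$
If a chain exists, every $\tau\in[0,D]$ has a witness, namely the first $v_i$ with $\rho_{v_i}\ge\tau$. For a given sequence, (4) consists of lower bounds on distances and on sums of two distances. A *run* is a sequence of consecutive vertices of one segment, in either direction.

**Lemma 5.1** *If every point of $B$ has a witness, then every segment $Q$ has a chain that is a concatenation of a bounded number of runs. The bound depends only on $k$.*

**Proof.** Let $b,b'$ be the ends of $Q$. Since $Q$ is an edge or a shortest path, any point of $Q$ witnessed by an inner vertex of $Q$ is also witnessed by $b$ or $b'$. So we may ignore the inner vertices of $Q$.

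Consider another segment $P$. Along $P$, each of the functions $d(b,\cdot)$ and $d(b',\cdot)$ rises with slope 1 to a peak and then falls with slope $-1$. Call the vertices strictly between the two peaks the *middle vertices* of $P$. Their intervals $J_v$ are translates of each other and appear in monotone order. The intervals of the inner vertices up to the first peak are nested, and so are those from the second peak on.

Declare the vertices with the largest intervals in these two groups *special*, for every $P$, and declare all key vertices special too. There are boundedly many special vertices. The set $O\subseteq[0,D]$ not covered by their intervals thus has boundedly many components.

A point $p\in O$ is witnessed by a middle vertex $v$ of some segment $P$. The ends $w,w'$ of $P$ are not witnesses of $p$, so $v$ is farther from $p$ than both of them. This implies
$$|d(p,w)-d(p,w')|<\ell(P).\tag{5}$$

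No point $p$ of $Q$ satisfies (5) for two different segments $P,P'\ne Q$ with inner vertices. Indeed, by Lemma 3.1(c), deleting the interiors of $P$ and $P'$ separates $w$ from $w'$. So a shortest path from $p$ to $w$ or to $w'$ traverses $P$ or $P'$ completely, and (5) fails for the traversed segment.

The sets defined by (5) are therefore disjoint and relatively open, and they cover $O$. Hence each component of $O$ lies in one of them, and is covered by the middle vertices of a single segment. Those middle vertices whose intervals meet the component form a run. Their intervals cover the closure of the component, and consecutive ones intersect.

Each component of $[0,D]\setminus O$ is covered in the same manner by a sequence of distinct special vertices. Concatenating all these sequences from left to right gives the chain. ■

A scheme is now specified by a key set, a boundedly long concatenation of runs for each segment, and a witness $v\ne u$ for each cut vertex $u$ in $B$. Its inequalities are (4) and $d(u,v)+h_v\ge R$. There are polynomially many such schemes.

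Each scheme implies (iii), and implies (ii) for cut vertices. For any other vertex $u$ we have $h_u=0$. If such a $u$ is its own witness, then $R\le0$ and every vertex is a witness. So (ii) holds in full. By Lemma 5.1 the family is exact, and Proposition 4.3 yields

**Proposition 5.2** *For fixed $k$, the inverse absolute 1-center location problem is solvable in polynomial time on tame graphs.*

### 5.2 The NP-hard cases

We reduce from two NP-complete problems [7]. In PARTITION, positive integers $a_1,\dots,a_n$ with sum $2A$ are given, and a set $I$ with $\sum_{i\in I}a_i=A$ is sought. In VERTEX COVER, a cubic graph $\Gamma$ on the vertices $1,\dots,N$ and a number $\kappa<N$ are given, and a vertex cover of size at most $\kappa$ is sought.

An edge is *free* in an interval if it may take any length in that interval at no cost. Edges for which no variation is specified are fixed.

In the next three proofs, certain edges depend on variables $z_i\in[0,2a_i]$. The initial value of $z_i$ is 0, its cost is $z_i$, and the budget is $2A$. We have $(z_i-a_i)^+\le z_i/2$, with equality only for $z_i\in\{0,2a_i\}$. Hence
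$$\sum_i(z_i-a_i)^+\ge A\tag{6}$$
can be achieved within the budget exactly when PARTITION is solvable. Given a solution $I$, we always put $z_i=2a_i$ for $i\in I$ and $z_i=0$ otherwise.

The first reduction is in the spirit of [13]. We include it because we need this particular family, and both versions of the problem.

**Proposition 5.3** *Both inverse problems are NP-hard on triangle chains.*

**Proof.** Take a triangle $suu'$ with $\ell(su)=\ell(su')=H$ and $\ell(uu')=2H$, and a triangle $sx_0y_0$ with unit lengths. For $i=1,\dots,n$, add a triangle with
$$\ell(x_{i-1}x_i)=a_i+2,\qquad \ell(x_{i-1}y_i)=1,\qquad \ell(y_ix_i)=2a_i+1-z_i .$$
Among the vertices $x_i,y_i$, the farthest from $x_0$ is $x_n$, at distance $h=2n+2A-\sum_i(z_i-a_i)^+$. So $\operatorname{ecc}(s)=\max(H,h+1)$, and (6) means $h\le 2n+A$.

For the vertex problem put $H=2n+A$. Every vertex other than $s$ has eccentricity at least $H+1$, so $s$ is a center if $h\le H$. If $h>H$, then $x_0$ is better than $s$.

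For the absolute problem put $H=2n+A+1$. If $h+1\le H$, then $\operatorname{ecc}(s)=d(u,u')/2$, which is optimal. Otherwise a small move from $s$ towards $x_0$ decreases the eccentricity. ■

**Proposition 5.4** *The absolute problem is NP-hard on connected subgraphs of suns.*

**Proof.** Put $W=nA$ and take the cycle $s,v_1,\dots,v_n,w,u$. Let $\ell(us)=W+A$ and $\ell(wu)=2W+A$. The edge $v_nw$ is free in $[W,W+2A]$, and the other cycle edges are free in $[1/n,2A]$. Attach pendant edges of lengths
$$h_u=W+4A,\qquad h_w=W+3A,\qquad h_{v_i}=3A-a_i+z_i .$$

Let $L$ be the length of the cycle and $R=\operatorname{ecc}(s)$. A cycle vertex $v$ witnesses a point exactly when the antipode of that point lies in the arc of radius $r_v=h_v+L/2-R$ around $v$.

Suppose $s$ is an absolute 1-center. Then these arcs cover the cycle. The path $s,v_1,\dots,v_n,w$ has length $F\le3W+2A$, and $L=F+3W+2A$. So this path is shortest, and
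$$R\ge F+h_w,\qquad R\ge W+A+h_u .$$
Adding these inequalities gives $2R\ge L+6A$. Hence $r_s<0$, $r_w\le W$ and $r_{v_i}\le z_i-a_i$.

The part of the cycle outside the arc of $u$ has length $\min\{L,2(R-h_u)\}\ge2W+2A$. The arc of $w$ covers at most $2W$ of it. So the arcs of the $v_i$ have total length at least $2A$, and (6) follows.

Conversely, let $I$ be a solution. Measure positions from $s$, and place $w$ at $W+2A$. Place the $v_i$ with $i\in I$ so that the intervals of radius $a_i$ around them tile $[0,2A]$. The other $v_i$ fit into $(0,2A]$ in the correct order, with spacing at least $1/n$.

Now $L=4W+4A$ and $R=2W+5A$. The arc of $u$ is $[-L/2,0]$ and the arc of $w$ is $[2A,L/2]$. The arcs of the $v_i$ with $i\in I$ cover the rest. Since all $h_v<R$, no vertex is its own witness, and Lemma 2.1 applies. ■

**Proposition 5.5** *The absolute problem is NP-hard on cycles with one chord.*

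**Proof.** Put $m=3n+3$, $g=20A$ and $D=(m+1)g+A$. The chord $st$ has length $D$. Two further paths lead from $t$ to $s$. Their inner vertices, in order of increasing index, are as follows.

- The first path has $p_{-1}$ and all $p_j$ with $0\le j\le m$ and $j\not\equiv2\pmod 3$.
- The second path has all $q_j$ with $-1\le j\le m$ and $j\not\equiv1\pmod3$.

On both paths the edge at $t$ has length $D$, and the edge at $s$ has length $D+g$. An edge between indices $j<j'$ has length $(j'-j)g$, except that for $i=1,\dots,n$:

- $q_{3i-1}q_{3i}$ has length $g-a_i+z_i$;
- $p_{3i}p_{3i+1}$ is free in $[g,g+a_i]$;
- $q_{3i}q_{3i+2}$ is free in $[2g,2g+a_i]$.

For an inner vertex $v$ of index $j$, let $\alpha_v$ and $\beta_v$ be the lengths along its own path to $s$ and to $t$. Then
$$\alpha_v=2D-A-jg+\epsilon,\qquad \beta_v=D+(j+1)g+\epsilon',$$
where $\epsilon,\epsilon'\in[-2A,4A]$, and $\epsilon'=0$ for $j\le0$.

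Let $R=\operatorname{ecc}(s)$. We have $d(s,v)=\min(\alpha_v,\beta_v+D)$. This equals $2D$ for index $-1$ and $\alpha_v$ for index 0. Consequently $2D\le R\le2D+3A$, and $R\ge\alpha_{p_0},\alpha_{q_0}$.

Identify the chord with $[0,D]$, starting at $s$. Neither $s$ nor $t$ witnesses a chord point. An inner vertex $v$ witnesses those in $[R-\alpha_v,\ D+\beta_v-R]$. The ends of this interval are within $6A$ of $jg$ and $(j+1)g$. Its length is the same for all vertices of one path. Evaluating it at the vertex $v_0$ of index 0 gives
$$g+(2D-R)+(\alpha_{v_0}-R)\le g.$$
Write the right end of the interval of $v$ as $(j+1)g+\xi(v)$.

Suppose $s$ is an absolute 1-center, so that the intervals cover the chord. For $0\le j<m$, there can be no hole between the intervals of index at most $j$ and those of larger index. So some interval of index $j+1$ starts no later than some interval of index $j$ ends. As the lengths are at most $g$, the least value of $\xi$ at index $j+1$ is at most the largest value at index $j$.

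Put $\mu_i=\max\{\xi(p_{3i}),\xi(q_{3i})\}$ and $z_{n+1}=a_{n+1}=0$. For $0\le i\le n$ we obtain $\xi(q_{3i+2})\le\xi(p_{3i+1})\le\mu_i$. The edge lengths give
$$\xi(p_{3i+3})=\xi(p_{3i+1}),\qquad \xi(q_{3i+3})=\xi(q_{3i+2})+z_{i+1}-a_{i+1}.$$
Thus $\mu_{i+1}\le\mu_i+(z_{i+1}-a_{i+1})^+$. Moreover $\mu_0=2D-R\le0$, while covering $t$ requires $\mu_{n+1}\ge A$. This proves (6).

Conversely, let $I$ be a solution. Give $p_{3i}p_{3i+1}$ its largest length for $i\in I$, and give $q_{3i}q_{3i+2}$ its largest length for $i\notin I$. All other free edges get their smallest lengths. Then $\alpha_{p_0}=\alpha_{q_0}=2D=R$, and all intervals have length $g$.

Let $\sigma_i$ be the sum of the $a_h$ with $h\in I$ and $h\le i$. For $1\le i\le n$ we find
$$\xi(p_{3i})=\sigma_{i-1},\qquad\max\{\xi(p_{3i}),\xi(q_{3i})\}=\xi(p_{3i+1})=\xi(q_{3i+2})=\sigma_i .$$
Also $\xi=0$ at the indices $0,1,2$, and $\xi(p_m)=\xi(q_m)=A$. So the intervals cover the chord, and each of $s,t$ has a witness on both paths.

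Both paths are longer than $2D$. So a point $p$ on one of them is at least $D$ away, along that path, from one of its ends. Say this end is $t$; the other case is symmetric. For a witness $v$ of $s$ on the other path,
$$d(p,v)\ge\min\{d(s,v),\,D+d(t,v)\}\ge R.$$
Hence $s$ is an absolute 1-center. ■

**Proposition 5.6** *The absolute problem is NP-hard on minors of the graphs $K_{2,k}$.*

**Proof.** *Step 1: an interval covering problem.* Take an edge $st$ of length $D$, and further vertices $v$ adjacent to both $s$ and $t$. This graph is a minor of some $K_{2,k}$. Write $\ell(sv)=D-\lambda_v$ and $\ell(tv)=\rho_v$.

One vertex $v_0$ has $(\lambda,\rho)=(0,D/2)$. For all others, the bounds will ensure $D/2\le\lambda_v<D$ and $D/2\le\rho_v\le D$. Then $d(s,t)\ge D/2$, and so $\operatorname{ecc}(s)=d(s,v_0)=D$.

We claim that $s$ is an absolute 1-center if and only if $\lambda_v\le\rho_v$ for all $v$ and the intervals $[\lambda_v,\rho_v]$ cover $[0,D]$.

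If $\lambda_v>\rho_v$, the midpoint of the path $s,v,t$ is less than $D/2$ away from both $s$ and $t$. Every vertex is within $D/2$ of $s$ or $t$, so this midpoint is better than $s$.

Now assume $\lambda_v\le\rho_v$ for all $v$. By (1), $v$ witnesses exactly the points $[\lambda_v,\rho_v]$ of the edge $st$, while $s$ and $t$ witness only its ends. So covering is necessary.

For sufficiency, let $p$ lie on the path $s,v,t$, at distances $\sigma$ from $s$ and $\tau$ from $t$ along this path. If $\sigma\ge D$ or $\tau\ge D$, then $s$ or $t$ is a witness. Otherwise $[D-\tau,\sigma]$ lies in $(0,D)$ and has length $\rho_v-\lambda_v$. It meets the interval of some $w\neq v$. Indeed, it would otherwise equal $[\lambda_v,\rho_v]$, whose left end belongs to another interval of the cover. Now $d(p,w)=\min\{\sigma+D-\lambda_w,\ \tau+\rho_w\}\ge D$, which proves the claim.

*Step 2: the instance.* Given $\Gamma$ and $\kappa$, put
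$$M=200N^2,\qquad K=NM,\qquad X=4NM,\qquad D=(20N+6)X,$$
and let $x_i=D/2+iX$ and $\gamma_i=M-i^2$. Each vertex $v$ of $\Gamma$ gets three *gaps* $I_i=[x_i,x_i+\gamma_i]$, for $i=10v,10v+1,10v+2$. They are assigned to the three edges at $v$. Fixed intervals cover exactly the closure of the part of $[0,D]$ outside the gaps. There are two kinds of variable intervals.

The *vertex interval* of $v$ has fixed left end $x_{10v-7}$. Its right end starts at the same point. It can be moved up to the right end of $I_{10v+2}$, at a uniform rate and at total cost $3K+1$.

Let the edge $e$ have the gaps $I_i,I_j$ with $i<j$. Both ends of its *edge interval* range over $[x_i,x_j+\gamma_j]$. Initially $\lambda=x_j+\gamma_j$ and $\rho=x_i$. Put $q=K/\gamma_i\ge N$ and $\theta=(i+j)/X<1$. Increasing $\rho$ costs $q$ per unit, and decreasing $\lambda$ costs $(1-\theta)q$ per unit. The cost of $[\lambda,\rho]$ is thus a constant plus the *reduced cost*
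$$q\big(\theta(\lambda-x_i)+\rho-\lambda\big).$$
The reduced cost is nonnegative for $\lambda\le\rho$, and does not increase on passing to a subinterval. For a gap $I_h$ with $i\le h\le j$, it equals
$$K+q(h-i)(j-h).\tag{7}$$
For a vertex interval, the reduced cost is simply its cost. The budget is the sum of the constants plus $3NK+\kappa$.

*Step 3: correctness.* Given a vertex cover of size at most $\kappa$, extend the intervals of its vertices fully. Every edge then has at most one uncovered gap. Let its interval be that gap, at reduced cost $K$, or else the single point $x_i$, at reduced cost 0. The total reduced cost is at most $3NK+\kappa$.

Conversely, consider a solution within the budget. No edge interval meets two gaps, since its reduced cost would be at least $N(X-M)>3NK+\kappa$.

Spread a mass $K$ uniformly over each gap. Define the *surplus* of a variable interval as its reduced cost minus the mass it contains. All the mass is covered, so the total surplus is at most $\kappa$. An interval meeting no gap has nonnegative surplus.

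If an edge interval covers a fraction $\varphi$ of $I_h$, its reduced cost is at least $\varphi$ times (7). So its surplus is nonnegative, and is at least $\varphi N$ if $I_h$ belongs to a different edge.

A vertex interval that meets a gap has surplus at least 1. If it does not reach its third gap, it costs at least $0.7(3K+1)\ge2K+1$ and contains mass at most $2K$. Within the third gap the mass grows faster than the cost, and the surplus at the right end is 1.

So the set $U$ of vertices whose intervals meet a gap has size at most $\kappa$. Suppose an edge has no end in $U$. Then one of its two gaps is covered, apart from its endpoints, by the intervals of other edges. This creates surplus at least $N>\kappa$, a contradiction. Hence $U$ is a vertex cover. ■

Propositions 5.2–5.6 together give the first main result.

**Theorem 5.7** *Let $\mathcal C$ be a minor-closed class of graphs. If $\mathcal C$ contains all suns, all chorded cycles, all triangle chains or all graphs $K_{2,k}$, then the inverse absolute 1-center location problem with unit vertex weights is NP-hard on $\mathcal C$, even with positive lower bounds on all lengths. Otherwise it is solvable in polynomial time on $\mathcal C$, also when lengths may be reduced to zero.*

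## 6 Inverse vertex 1-center location problem

### 6.1 The polynomial cases

Suppose $G$ has none of $\Pi_k,\Delta_k,K_{2,k}$ as a minor. Then $G$ is tame. If it is not a cycle, its blocks have bounded size by Lemma 3.1(d). Choosing a witness $v\ne u$ for every vertex $u$ of a block then gives an exact family of boundedly many schemes, and Proposition 4.3 applies.

It remains to treat a cycle $v_0v_1\dots v_n$ with $v_0=v_n=s$. Here there are exponentially many choices of witnesses, and we need a different method. Let $\pi_i$ be the length of the path $v_0v_1\dots v_i$, and let $L=\pi_n$. For $1\le m\le n$ and $r\ge0$, put
$$x_i=\pi_i\quad(0\le i\le m),\qquad y_j=r+\pi_j-\pi_m\quad(m\le j\le n).$$

**Lemma 6.1** *The vertex $s$ is a vertex 1-center if and only if, for one of the two orientations of the cycle and for some $m$ and $r$,*

(a) *$y_n-x_m=-r$ and $\ell(v_{m-1}v_m)\ge2r$;*

(b) *every $x_i$ is within $r$ of some $y_j$, and every $y_j$ is within $r$ of some $x_i$.*

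*In this case there is a sequence of pairs $(i,j)$ from $(0,m)$ to $(m,n)$, all with $|y_j-x_i|\le r$, in which each step increases one or both indices by 1.*

We call such a sequence a *coupling*, as for the discrete Fréchet distance [6].

**Proof.** The equation in (a) says that $\pi_m=L/2+r$. Then $y_j=\pi_j-L/2$ and $d(v_i,v_j)=L/2-|y_j-x_i|$. With the inequality in (a), we get $\operatorname{ecc}(s)=L/2-r$.

Condition (a) can always be met. Put $r=L/2-\operatorname{ecc}(s)$, orient the cycle so that some vertex has position $L/2+r$, and let $m$ be the least positive index of such a vertex.

Given (a), $s$ is a center exactly when the antipode of every vertex lies within $r$ of a vertex. This follows from (b). It also implies (b). Indeed, every $y_j$ lies in $[x_0,x_m]$, and every $x_i$ lies in $[y_m,y_n]$ or within $r$ of one of its ends.

To construct the coupling, suppose $(i,j)\neq(m,n)$ has been reached. If $j=n$, then $x_{i+1}$ lies between $x_i$ and $x_m$, so we may step to $(i+1,n)$. The case $i=m$ is analogous.

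Otherwise assume $x_{i+1}\le y_{j+1}$, the other case being symmetric. Let $y_h$ be within $r$ of $x_{i+1}$. If $h>j$, we may step to $(i+1,j+1)$. If $h\le j$, then $x_{i+1}-y_j\le x_{i+1}-y_h\le r$ and $y_j-x_{i+1}\le y_j-x_i\le r$, so we may step to $(i+1,j)$. ■

**Proposition 6.2** *The inverse vertex 1-center location problem is solvable in polynomial time on cycles.*

**Proof.** Enumerate the orientation and $m$. For the moment fix $r$, and regard $\ell(v_{m-1}v_m)\ge2r$ as a bound.

We build an acyclic digraph with nodes $(i,j,\sigma)$, where $\sigma=\pm1$. Such a node stands for the equation $y_j-x_i=\sigma r$. Consider two nodes $(i,j,\sigma)$ and $(i',j',\sigma')$ with $i\le i'$, $j\le j'$ and $(i,j)\ne(i',j')$. Minimize the cost of the edges on $v_i\dots v_{i'}$ and $v_j\dots v_{j'}$, subject to their bounds and to
$$(y_{j'}-y_j)-(x_{i'}-x_i)=(\sigma'-\sigma)r.\tag{8}$$
If this problem is feasible, take its lexicographically least optimal solution. Starting from $y_j-x_i=\sigma r$, test whether this solution satisfies (b) for the two subsequences $x_i,\dots,x_{i'}$ and $y_j,\dots,y_{j'}$. If it does, insert an arc with the cost of this solution.

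Every path from $(0,m,1)$ to $(m,n,-1)$ yields lengths satisfying (a) and (b), at the cost of the path.

Conversely, take cheapest such lengths and a coupling for them. Among all cheapest lengths that satisfy (a) and the inequalities of this coupling, choose the lexicographically least. Call a pair of the coupling *tight* if $|y_j-x_i|=r$. The first and last pairs are tight.

Between two consecutive tight pairs, the chosen lengths coincide with the solution selected for (8). Otherwise we could move them slightly towards that solution. This preserves the intermediate inequalities, which are strict, and leaves the differences at all other pairs unchanged. By convexity it lowers the cost, or keeps the cost and lowers the lengths lexicographically. Both are impossible. So the tight pairs form a path in the digraph, and a shortest path solves the problem for this $r$.

Finally let $r$ vary over $[0,\ell_{upp}(v_{m-1}v_m)/2]$. Problem (8) is a continuous knapsack problem. The greedy algorithm solves it by filling the linear pieces of the edge costs in an order that does not depend on $r$. So it is feasible on a closed interval of values $r$. There its solution and its cost are continuous and piecewise linear in $r$, with $O(n)$ computable pieces.

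For all pairs of nodes, collect the ends of these pieces. Add the isolated zeros, within each piece, of the affine functions $y_h-x_{h'}\pm r$ used in the test. This gives polynomially many values. Strictly between two consecutive values, the digraph is constant and its arc costs are affine. By continuity, its arcs persist at both ends. Hence one of the collected values of $r$ is optimal, and we try them all. ■

### 6.2 The NP-hard cases

Triangle chains were treated in Proposition 5.3. Two families remain.

**Proposition 6.3** *The vertex problem is NP-hard on pans.*

**Proof.** We reduce from PARTITION. Put $g=20A$, $\Lambda=8ng+3A$ and $H=\Lambda+5g$. The cycle is
$$s,\ x_{-1},\dots,x_{8n+1},\ b,\ b',\ y_0,\dots,y_{8n}.$$
Here $x_j$ is present only for $j\equiv1,4,7\pmod 8$, and $y_j$ only for $j\equiv0,3,5\pmod8$. A pendant edge of length $H$ is attached at $x_{-1}$. Let
$$\ell(sx_{-1})=\ell(b'y_0)=H,\quad \ell(x_{8n+1}b)=3g,\quad \ell(bb')=2g,\quad \ell(y_{8n}s)=5g .$$
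An edge $x_jx_{j'}$ or $y_jy_{j'}$ has length $(j'-j)g$, except that for $i=1,\dots,n$ and $j=8(i-1)$:

- $x_{j+1}x_{j+4}$ has length $3g+a_i-z_i$, where $z_i\in[0,a_i]$ costs $z_i$;
- $x_{j+4}x_{j+7}$ is free in $[3g,3g+2a_i]$;
- $y_{j+3}y_{j+5}$ has length $2g+a_i+t_i$, where $t_i\in[0,a_i]$ costs nothing.

The budget is $A$.

Let $X+2g$ be the length of the $x$-path and $Y$ that of the $y$-path. Then
$$X-8ng\in[0,6A],\qquad Y=8ng+2A+\sum_i t_i,$$
and the cycle has length $L=2H+12g+X+Y$. Let $\delta(j,j')$ be the length from $x_j$ to $y_{j'}$ in the listed direction, minus $L/2$. Then $d(x_j,y_{j'})=L/2-|\delta(j,j')|$. We have $\delta(-1,0)=g+(X-Y)/2$, so $\delta(j,j')$ always lies within $8A$ of $(j'-j)g$.

The two paths from $s$ to $b$ and to $b'$ that avoid the edge $bb'$ have lengths $2H+X-\Lambda$ and $2H+Y-\Lambda$. These lengths sum to $L-2g$ and differ by at most $4A$, so both paths are shortest. Hence $R=\operatorname{ecc}(s)\ge L/2-g$. The leaf gives $R\ge2H$.

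Suppose $s$ is a vertex 1-center within the budget, and put $r=L/2-R\le g$. Every $x_j$ is less than $2H$ away from the leaf. So some cycle vertex lies within $r$ of its antipode. By the estimate for $\delta$, this vertex can only be $y_{j-1}$ or $y_{j+1}$.

For $j\equiv0\pmod8$, both $x_{j-1}$ and $x_{j+1}$ must therefore use $y_j$. They are $2g$ apart, which forces
$$r=g,\qquad\delta(j-1,j)=g,\qquad\delta(j+1,j)=-g.$$
In particular $X=Y$. Now $L/2-g=R\ge2H$ gives $Y\ge\Lambda$, that is, $\sum_i t_i\ge A$.

For $j=8(i-1)$ we compute
$$\delta(j+4,j+3)=-g-(a_i-z_i),\qquad \delta(j+4,j+5)=g+z_i+t_i .$$
One of these must have absolute value at most $g$. So $t_i>0$ implies $z_i=a_i$. The set $I=\{i:t_i>0\}$ then satisfies
$$A\le\sum_i t_i\le\sum_{i\in I}a_i\le\sum_i z_i\le A,$$
and solves PARTITION.

Conversely, given a solution $I$, put $z_i=t_i=a_i$ for $i\in I$ and $z_i=t_i=0$ otherwise. Give $x_{j+4}x_{j+7}$ the length $3g+z_i+t_i$. Then $X=Y=\Lambda$ and $R=2H=L/2-g$. By the formulas above, every $x$-vertex has a $y$-vertex at distance $R$. Every $y$-vertex is at least $H$ away from $x_{-1}$, and hence at least $R$ away from the leaf. Finally, $b$, $b'$ and the leaf are at distance $R$ from $s$. ■

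**Proposition 6.4** *The vertex problem is NP-hard on the graphs $K_{2,k}$.*

**Proof.** Given $\Gamma$ and $\kappa$, put $T=10N^2$ and $K=N^3$. Let $s,t$ form the side with two vertices. The other side consists of the following vertices.

- There are two *anchors*, whose edges to $(s,t)$ have lengths $(4T,2.5T)$ and $(2.5T,4T)$.
- For each vertex $w$ of $\Gamma$ there is a vertex $f_w$ with $\ell(tf_w)=3T+w^2$. The length $\ell(sf_w)$ can be raised from $3T-w-2N^2$ to $3T-w$, at total cost 1.
- For each edge $e=uv$ of $\Gamma$ with $u<v$ there is a vertex $m_e$. The length $\ell(sm_e)$ can be raised from $T+u$ to $T+v$, at total cost $K$. The length $\ell(tm_e)$ can be raised from $T-v^2$ to $T-u^2$, also at total cost $K$.

The budget is $|E(\Gamma)|K+\kappa$.

Edges at the $m_e$ have lengths in $[0.9T,1.1T]$, and edges at the $f_w$ have lengths in $[2.7T,3.1T]$. So $1.8T\le d(s,t)\le 2.2T$ and $\operatorname{ecc}(s)=4T$. The vertex $t$, each $f_w$ and each anchor are at least $4T$ away from some anchor.

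Thus $s$ is a center exactly when every $m_e$ has a vertex at distance at least $4T$. Only the vertices $f_w$ can be that far. A path from $m_e$ to $f_w$ through both $s$ and $t$ is longer than $4T$, so the condition for $f_w$ is
$$\ell(sm_e)+\ell(sf_w)\ge4T,\qquad \ell(tm_e)+\ell(tf_w)\ge4T.\tag{9}$$

For $e=uv$, condition (9) forces $\ell(sm_e)\ge T+w$ and $\ell(tm_e)\ge T-w^2$. Hence $u\le w\le v$, and the cost at $m_e$ is at least
$$K\left(\frac{w-u}{v-u}+\frac{v^2-w^2}{v^2-u^2}\right)=K\left(1+\frac{(w-u)(v-w)}{v^2-u^2}\right).$$
This equals $K$ for $w\in\{u,v\}$, and is at least $K+N$ otherwise. Condition (9) also forces $\ell(sf_w)\ge 3T-w-N$, which costs at least $1-1/(2N)$.

Within the budget, therefore, every edge uses one of its own ends, and at most $\kappa$ vertices are used. These vertices form a vertex cover.

Conversely, given a vertex cover of size at most $\kappa$, raise $\ell(sf_w)$ fully for each of its vertices $w$. For $e=uv$, raise $\ell(tm_e)$ fully if $u$ is in the cover, and raise $\ell(sm_e)$ fully otherwise. Then (9) holds for an end of every edge, and the budget is met. ■

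Subsection 6.1 and Propositions 5.3, 6.3 and 6.4 together give the second main result.

**Theorem 6.5** *Let $\mathcal C$ be a minor-closed class of graphs. If $\mathcal C$ contains all pans, all triangle chains or all graphs $K_{2,k}$, then the inverse vertex 1-center location problem with unit vertex weights is NP-hard on $\mathcal C$, even with positive lower bounds on all lengths. Otherwise it is solvable in polynomial time on $\mathcal C$, also when lengths may be reduced to zero.*

## 7 Concluding remarks

Theorems 5.7 and 6.5 locate the boundary of tractability for both inverse 1-center problems among minor-closed classes. The hard cases do not depend on the topology changes studied in [1], since no edge in our reductions can reach length zero.

Several questions remain. The exponents of our algorithms grow with the excluded minors, and we do not know whether this is necessary. The reductions for suns, pans, chorded cycles and triangle chains start from PARTITION, so they leave room for pseudo-polynomial algorithms on these families. All reductions use edge-dependent bounds, and most use edge-dependent costs. The classification may therefore differ for uniform costs without bounds. Finally, the hardness results hold a fortiori for general vertex weights, but our polynomial algorithms are proved only for unit weights.

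## References

[1] B. Alizadeh and R.E. Burkard, Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees, *Networks* 58 (2011), 190–200. Also Report 2009-9, Graz University of Technology.

[2] B. Alizadeh and R.E. Burkard, Uniform-cost inverse absolute and vertex center location problems with edge length variations on trees, *Discrete Applied Mathematics* 159 (2011), 706–716.

[3] B. Alizadeh, R.E. Burkard and U. Pferschy, Inverse 1-center location problems with edge length augmentation on trees, *Computing* 86 (2009), 331–343.

[4] H. Booth and R.E. Tarjan, Finding the minimum-cost maximum flow in a series-parallel network, *Journal of Algorithms* 15 (1993), 416–446.

[5] M.C. Cai, X.G. Yang and J.Z. Zhang, The complexity analysis of the inverse center location problem, *Journal of Global Optimization* 15 (1999), 213–218.

[6] T. Eiter and H. Mannila, Computing discrete Fréchet distance, Technical Report CD-TR 94/64, TU Wien, 1994.

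[7] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[8] E. Gassner, The inverse 1-maxian problem with edge length modification, *Journal of Combinatorial Optimization* 16 (2008), 50–67.

[9] G.Y. Handler, Minimax location of a facility in an undirected tree graph, *Transportation Science* 7 (1973), 287–293.

[10] C. Heuberger, Inverse combinatorial optimization: A survey on problems, methods, and results, *Journal of Combinatorial Optimization* 8 (2004), 329–361.

[11] O. Kariv and S.L. Hakimi, An algorithmic approach to network location problems. I: The p-centers, *SIAM Journal on Applied Mathematics* 37 (1979), 513–538.

[12] K.T. Nguyen, The inverse 1-center problem on cycles with variable edge lengths, *Central European Journal of Operations Research*, doi:10.1007/s10100-017-0509-4.

[13] K.T. Nguyen and A. Chassein, Inverse eccentric vertex problem on networks, *Central European Journal of Operations Research*, doi:10.1007/s10100-014-0367-2.

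[14] X. Yang and J. Zhang, Inverse center location problem on a tree, *Journal of Systems Science and Complexity* 21 (2008), 651–664.
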